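# On Optimal Racing in Automatic Algorithm Configuration

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for automatic algorithm configuration (AAC) compare configurations on shared instances, because their results on an instance are strongly dependent. How many runs this dependence can save has been an open question. This paper determines the number of runs needed to estimate the performance of all configurations, up to logarithmic factors, for every joint distribution of bounded utilities. It does the same for identifying the best configuration, provided the best performance is bounded away from the end of the utility range. Both numbers are governed by how well all results on one instance can be predicted from a few runs on that instance. When only the covariance is used, the complexity has an explicit formula, which gives the asymptotically exact minimax estimation risk and a sharp bound for racing with Gaussian utilities. Finally, a polynomial-time procedure attains the covariance bound without prior knowledge, up to logarithmic factors and a learning cost that is shown to be unavoidable.

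## 1 Introduction

Solvers for hard problems expose many parameters, and AAC looks for the setting with the best expected performance on a distribution of instances. Most of its cost lies in running the solver. Racing methods (Birattari et al. 2002; López-Ibáñez et al. 2016) and local search methods (Hutter et al. 2009) therefore run competing configurations on the same instances and seeds. An instance that is hard for one configuration tends to be hard for similar ones, so a run also carries information about configurations that were not run.

The theory of AAC has not measured this information. Birattari (2004) and Liu et al. (2020) studied how to allocate the runs of a single configuration. Liu et al. showed that an even allocation minimizes the variance of the sample mean. Their error bound for $m$ configurations calls for roughly $m/\epsilon^2$ runs in total to reach accuracy $\epsilon$. Methods with runtime guarantees (Kleinberg, Leyton-Brown, and Lucier 2017; Weisz, György, and Szepesvári 2019) also estimate each configuration from its own runs. For independent utilities, choosing the best configuration is best-arm identification, which is well understood (Kaufmann, Cappé, and Garivier 2016; Yao, Zhao, and Zhou 2026).

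The closest work is that of Saad, Blanchard, and Verzelen (2023), who allow arbitrary dependence. Let $X_\theta$ be the utility of configuration $\theta$, let $u(\theta)$ be its mean, and let $\theta^\star$ minimize $u$. Up to logarithms, their main bound on the number of runs is

$$\sum_{\theta\ne\theta^\star}\ \min_{\theta':\,u(\theta')<u(\theta)}\left\{\frac{\operatorname{Var}(X_\theta-X_{\theta'})}{(u(\theta)-u(\theta'))^2}+\frac1{u(\theta)-u(\theta')}\right\}.\tag{1}$$

They prove matching lower bounds in special cases, and leave open a sharp lower bound for arbitrary covariance matrices. The general theory of sequential design (Chernoff 1959) describes such complexities only asymptotically, through an implicit max–min problem. For estimation, the best linear use of correlated models is computed by a convex program with one variable per subset of models (Schaden and Ullmann 2020; Croci, Willcox, and Wright 2023). Fisch et al. (2026) use matrix completion to obtain asymptotically valid confidence intervals from fewer evaluations.

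This paper makes three contributions. First, it finds the best way to spend $N$ runs on all configurations together when their covariance is known. The minimax squared error is $(1+o(1))\Gamma^2/N$ for an explicit function $\Gamma$ of the covariance (Theorem 1). The same function gives a sharp bound for Gaussian racing with any covariance matrix, which answers the question of Saad et al. (Theorem 2).

Second, the main result treats arbitrary bounded utilities, whose dependence need not be linear (Theorem 3). Let $e(r)$ be the smallest mean squared error with which all results on an instance can be predicted from $r$ runs on it. For each individual distribution, estimation needs
$$\Big(\frac{\sup_r(1+r)e(r)}{\epsilon^2}+\frac m\epsilon\Big)\ln\frac1\delta$$
runs at confidence $1-\delta$, up to a factor polylogarithmic in $m$. A parallel formula holds for racing. The key step converts any valid procedure, however adaptive, into predictors for a single instance.

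Third, the covariance bound is attained in polynomial time, at every confidence level and without knowing the distribution (Theorem 4). This can improve on (1) by a factor of nearly $m$. The price of not knowing the distribution is an additive term that no procedure avoids (Theorem 5).

## 2 Algorithm Configuration Problem

Let $\Theta$ be a set of $m\ge2$ configurations. Running $\theta$ on a problem instance $z$ with seed $v$ gives a utility $f_\theta(z,v)$, and smaller is better. Configurations share seeds, so the random pair $(z,v)$ is simply called an *instance*. Put $X=(f_\theta(z,v))_{\theta\in\Theta}$ and $u(\theta)=\mathbb EX_\theta$.

**Definition 1 (Scenario and Procedure).** A *scenario* is a law $P$ of $X$. It is *bounded* if $X\in[0,1]^m$. A *procedure* has access to independent copies $X^1,X^2,\dots$ of $X$, and a *run* reveals one entry $X^i_\theta$. The procedure may randomize, choose each run using all earlier results, return to old instances, and stop at any time.

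When the best configuration $\theta^\star$ is unique, write $\Delta_\theta=u(\theta)-u(\theta^\star)$ and

$$Y=\Big(\frac{X_\theta-X_{\theta^\star}}{\Delta_\theta}\Big)_{\theta\ne\theta^\star},\qquad H=\sum_{\theta\ne\theta^\star}\frac1{\Delta_\theta},\qquad L=\Big\lceil\log_2\frac2{\min_{\theta\ne\theta^\star}\Delta_\theta}\Big\rceil .$$

Bounds for selection are stated for such scenarios. Throughout, $\epsilon\le1/12$ and $\delta\le1/16$. The letters $c$ and $C$ denote positive absolute constants.

**Definition 2 (Valid Procedure).** An estimation procedure is *$(\epsilon,\delta)$-valid* if, under every bounded scenario, the probability that it returns an estimate with error above $\epsilon$ in some coordinate is at most $\delta$. A selection procedure is *$\delta$-valid* if, under every bounded scenario, it returns a suboptimal configuration with probability at most $\delta$. Let $N_{\rm est}(P,\epsilon,\delta)$ and $N_{\rm sel}(P,\delta)$ be the least $N$ such that some valid procedure stops within $N$ runs with probability at least $1-\delta$ under $P$.

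The procedure may be designed for $P$, but it must be valid everywhere. A lower bound on these numbers therefore applies to every valid method on that particular scenario.

The two complexity measures below are defined for a vector $G=(g_1,\dots,g_n)$ of functions of the instance, called *targets*. They are applied to $X$ for estimation and to $Y$ for selection.

**Definition 3 (Covariance Complexity).** Let $\Sigma=\operatorname{Cov}G$. For $w\ge0$, put $W=\operatorname{diag}(w)$ and $s_w=\operatorname{tr}\big[(W^{1/2}\Sigma W^{1/2})^{1/2}\big]$. Then
$$\Gamma(G)=\max\Big\{s_w:\ w\ge0,\ \sum_iw_i=1\Big\}.$$

**Definition 4 (Prediction Complexity).** A *predictor* is a randomized rule that makes runs adaptively on a single fresh instance and outputs a guess $\hat G$. Its *cost* is its expected number of runs, and its *error* is $\max_i\mathbb E(\hat g_i-g_i)^2$, both under $P$. Let $e(r)$ be the infimum of the error at cost at most $r$. Then
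$$\Lambda(G)=\sup_{r\ge0}\,(1+r)\,e(r).$$

A predictor of cost at most $1/2$ makes no run with probability at least $1/2$, independently of $X$. Hence $e(1/2)\ge e(0)/2$. Treating $r\le1/2$ and $r\ge1/2$ separately gives
$$\Lambda(G)\le6\sup_{r>0}r\,e(r).\tag{2}$$

## 3 Universal Best Performance Estimator

In this section utilities are real valued, and only their covariance is known. Write a covariance matrix as $\Sigma=BB^\top\neq0$, where $B$ has $d$ columns and rows $b_i$. Let $\Pi_S$ be the orthogonal projection onto the span of $\{b_i:i\in S\}$.

Lemma 1(a) is a trace bound familiar from quantum estimation (Gill and Massar 2000). Part (b) shows that ordinary runs attain it exactly. Identity (3) in the proof is known from determinantal sampling (Mutný, Dereziński, and Krause 2020).

**Lemma 1.** *Let $G$ have covariance $BB^\top$, and let $\Gamma=\Gamma(G)$.*

*(a) For all $A\succ0$ and $w\ge0$, we have $\operatorname{tr}A\cdot\sum_iw_i\,b_i^\top A^{-1}b_i\ge s_w^2$.*

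*(b) If $B$ has rank $d$, there are $\nu_S\ge0$ with $\sum_S\nu_S|S|=1$ such that $A=\sum_S\nu_S\Pi_S$ is positive definite, has trace one, and satisfies $\max_ib_i^\top A^{-1}b_i=\Gamma^2$.*

*(c) $\Gamma^2$ is the minimum of $\mathbb E\|V\|^2$ over all representations $G-\mathbb EG=UV$ in which $U$ is a fixed matrix with rows of norm at most one.*

*Proof.* Let $M=B^\top WB$, so that $s_w=\operatorname{tr}M^{1/2}$. Cauchy–Schwarz gives $(\operatorname{tr}M^{1/2})^2\le\operatorname{tr}(MA^{-1})\operatorname{tr}A$, which is (a). If $M\succ0$, equality holds at $A=M^{1/2}/s_w$.

For (b), let $\mathcal A$ be the convex hull of the matrices $\Pi_S/|S|$, over nonempty $S$ with linearly independent rows. Its members have trace one. Take $w>0$, and let $D_S$ consist of the rows of $W^{1/2}B$ indexed by $S$. Expansion in principal minors gives
$$\sum_St^{-|S|}\det(D_SZD_S^\top)=\det(I+MZ/t)\qquad(t>0,\ Z\succ0).$$
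Sets with dependent rows contribute zero. For the other sets, the gradient of $\ln\det(D_SZD_S^\top)$ at $Z=I$ is $\Pi_S$. Differentiating the logarithm of both sides at $Z=I$ yields
$$\sum_Sp_t(S)\,\Pi_S=M(M+tI)^{-1},\qquad p_t(S)=\frac{t^{-|S|}\det(D_SD_S^\top)}{\det(I+M/t)}.\tag{3}$$
Integrate (3) over $t>0$ against $dt/(\pi\sqrt t)$. The right side becomes $M^{1/2}$, so $M^{1/2}/s_w\in\mathcal A$.

The function $\operatorname{tr}(MA^{-1})$ is linear in $w$ and convex in $A$. By the minimax theorem,
$$\inf_{A\in\mathcal A,\,A\succ0}\max_i b_i^\top A^{-1}b_i=\max_w\inf_{A\in\mathcal A,\,A\succ0}\operatorname{tr}(MA^{-1})=\max_ws_w^2 .$$
Here a vector $w$ with zero entries is handled by adding a small number to every entry and passing to the limit. The infimum is attained, because $\mathcal A$ is compact and the objective diverges as $A$ becomes singular. This proves (b).

For (c), take $B$ of rank $d$ and write $G-\mathbb EG=B\xi$ with $\operatorname{Cov}\xi=I$. With $A$ from (b), the choice $U=BA^{-1/2}/\Gamma$ and $V=\Gamma A^{1/2}\xi$ attains $\Gamma^2$. Conversely, for any representation, $s_w$ is the nuclear norm of $W^{1/2}U(\mathbb EVV^\top)^{1/2}$. This is at most $\|W^{1/2}U\|_F(\mathbb E\|V\|^2)^{1/2}$, and $\|W^{1/2}U\|_F\le1$. ∎

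In particular,
$$\max_i\Sigma_{ii}\le\Gamma^2\le\min\{\operatorname{tr}\Sigma,\ \operatorname{rank}\Sigma\cdot\max_i\Sigma_{ii}\}.\tag{4}$$

**Theorem 1.** *Consider all scenarios with a given covariance $\Sigma\neq0$, and let $\Gamma=\Gamma(X)$.*

*(a) Every procedure that makes at most $N$ runs in expectation on these scenarios has $\sup_P\max_\theta\mathbb E(\hat u(\theta)-u(\theta))^2\ge\Gamma^2/N$.*

*(b) For each integer $k$ with $1\le k<N/m$, there is an unbiased linear estimator, depending only on $\Sigma$, that makes $N$ runs in expectation and has*
$$\max_\theta\operatorname{Var}\hat u(\theta)=\Big(1+\frac1k\Big)\frac{\Gamma^2}{N-km}.$$

*Hence the minimax risk is $(1+o(1))\Gamma^2/N$ as $N/m\to\infty$.*

*Proof.* Take $B$ of rank $d$.

(a) Let $X^i=B\eta_i$, where $\eta_i\sim\mathcal N(\beta,I)$ and $\beta$ has the prior $\mathcal N(0,\tau I)$. A run on instance $i$ either reveals nothing new or reveals $\langle a,\eta_i\rangle$. Here $a$ is a unit vector, determined by the past and orthogonal to the directions already seen on that instance. Given $\beta$ and the past, this value has law $\mathcal N(\langle a,\beta\rangle,1)$.

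The posterior of $\beta$ is therefore Gaussian with precision $I/\tau+\sum aa^\top$. After $\tilde N$ runs, this matrix has trace at most $d/\tau+\tilde N$. By Lemma 1(a) and Jensen's inequality, the $w$-weighted Bayes risk is at least $s_w^2/(d/\tau+N)$. Maximize over $w$ and let $\tau\to\infty$.

(b) Write $X^i=u+B\xi_i$ with $\operatorname{Cov}\xi_i=I$. Take $\nu$ and $A$ from Lemma 1(b), and put $N'=N-km$. Run all configurations on $k$ instances, and let $\bar X=u+B\bar\xi$ be the average. For each $S$, run the configurations in $S$ on a Poisson$(N'\nu_S)$ number of fresh instances.

If instance $i$ receives the set $S_i$, the observed entries of $X^i-\bar X$ determine $\Pi_{S_i}(\xi_i-\bar\xi)$ linearly. Set
$$\hat u=\bar X+B(N'A)^{-1}\sum_i\Pi_{S_i}(\xi_i-\bar\xi).$$
Then
$$\hat u-u=B(N'A)^{-1}\Big[\sum_i\Pi_{S_i}\xi_i-\Big(\sum_i\Pi_{S_i}-N'A\Big)\bar\xi\Big].\tag{5}$$
The two terms in brackets are centered and uncorrelated. Since $\Pi_S^2=\Pi_S$, their covariances are $N'A$ and $N'A/k$. Thus $\operatorname{Cov}\hat u=(1+1/k)BA^{-1}B^\top/N'$. ∎

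If each configuration is estimated by the mean of its own runs, the best fixed allocation has risk $\operatorname{tr}\Sigma/N$. By (4), Theorem 1 improves on this by a factor of up to $m$.

## 4 Bounds on the Number of Runs

Theorem 1 concerns squared error in the worst case over a covariance class. We now turn to guarantees at a given confidence for each individual scenario.

### 4.1 On Gaussian Scenarios

In this subsection only, validity is required over all Gaussian scenarios, with unknown mean and covariance. The lower bound uses the change of measure known from linear bandits (Soare, Lazaric, and Munos 2014). The upper bound guesses an answer and then verifies it, as in Karnin (2016).

**Theorem 2.** *On every Gaussian scenario, every $\delta$-valid selection procedure makes at least $2\Gamma(Y)^2\ln\frac1{2.4\delta}$ runs in expectation. There is one $\delta$-valid procedure that, on every Gaussian scenario, stops within $C(\Gamma(Y)^2+m)\ln\frac1\delta$ runs with probability tending to one as $\delta\to0$.*

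*Proof.* Let $P=\mathcal N(u,BB^\top)$, and assume that the expected number of runs $N$ is finite. With the vectors $a$ from the proof of Theorem 1(a), put $A=\mathbb E_P\sum aa^\top$. Then $\operatorname{tr}A\le N$. By the chain rule, the KL divergence between the transcripts under $P$ and under $\mathcal N(u+B\beta,BB^\top)$ is $\frac12\beta^\top A\beta$.

Let $y_\theta=(b_\theta-b_{\theta^\star})/\Delta_\theta$. If $\langle y_\theta,\beta\rangle<-1$, then $\theta^\star$ is suboptimal under the alternative. In that case, data processing gives
$$\tfrac12\beta^\top A\beta\ge\mathrm{kl}(1-\delta,\delta)\ge\ln\tfrac1{2.4\delta}$$
(Kaufmann, Cappé, and Garivier 2016). For $\eta>0$ and $y_\theta\ne0$, take $A'=A+\eta I$ and $\beta=-(1+\eta)A'^{-1}y_\theta/(y_\theta^\top A'^{-1}y_\theta)$. This gives $y_\theta^\top A'^{-1}y_\theta\le(1+\eta)^2/(2\ln\frac1{2.4\delta})$. Apply Lemma 1(a) to $Y$ and let $\eta\to0$ to obtain the lower bound.

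For the upper bound, let $q=\lceil8\ln(2/\delta)\rceil$ and run all configurations on $q$ instances. Let $\hat\theta$ be the empirical best, and let $\hat\Delta_\theta$ be the empirical gaps. Put $Z=((X_\theta-X_{\hat\theta})/\hat\Delta_\theta)_{\theta\ne\hat\theta}$. Let $\tilde\Sigma$ be the empirical covariance of $Z$ plus $I$, and let $\tilde\Gamma$ be its covariance complexity.

Apply the estimator of Theorem 1(b) to $Z$, designed for $\tilde\Sigma$, with $k=1$ and $N'=64\tilde\Gamma^2$. Each entry of $Z$ costs at most two runs. Repeat this $q$ times independently. Return $\hat\theta$ if, for every $\theta\ne\hat\theta$, at least $3q/4$ of the estimates of $\mathbb EZ_\theta$ are positive. Otherwise, or if an empirical gap was zero, restart with $\delta/2$.

Since $\tilde\Sigma$ is nonsingular, (5) holds whatever the true covariance is. Given the sets $S_i$, each estimate is therefore Gaussian and unbiased. If some $\theta$ is better than $\hat\theta$, each estimate of $\mathbb EZ_\theta$ is positive with probability at most $1/2$. Then $\hat\theta$ is returned with probability at most $e^{-q/8}\le\delta/2$. Summing over restarts proves validity.

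As $q\to\infty$, with probability tending to one we have $\hat\theta=\theta^\star$, $\mathbb EZ_\theta\ge1/2$ for all $\theta\ne\hat\theta$, and $\operatorname{Cov}Z\preceq\tilde\Sigma\preceq\operatorname{Cov}Y+2I$. The variance of a linear estimator is monotone in the covariance, so each estimate has variance at most $1/32$. It is positive with probability at least $7/8$ by Chebyshev's inequality. The first attempt thus succeeds with probability tending to one.

The trace of the square root is monotone and subadditive, so $\tilde\Gamma\le\Gamma(Y)+\sqrt{2m}$. Finally, the Poisson run count concentrates around its mean as $q\to\infty$. ∎

The bounds agree up to an absolute constant whenever $\Gamma(Y)^2\ge m$. This procedure fixes the set of configurations for each instance in advance, so it also fits the narrower protocol of Saad et al.

### 4.2 On Arbitrary Bounded Scenarios

Outside the Gaussian case the covariance does not determine the complexity. For example, one run may reveal the type of an instance and hence all other results. The next two lemmas show that prediction is the only way to profit from dependence.

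A *probing rule* $T$ is a deterministic adaptive rule for making runs on one instance. Let $E_T$ denote conditional expectation under $P$ given what $T$ observes. It is an orthogonal projection on $L^2(P)$, whose inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

Put $h_S=\mathbb E[h\mid X_S]$. The event that $T$ runs exactly the set $S$ is determined by $X_S$, so $E_Th=h_S$ on that event. Lemma 2 embeds one real instance among simulated ones, as in direct-sum arguments (Bar-Yossef et al. 2004).

**Lemma 2.** *Fix $P$ and a procedure that makes at most $N$ runs. There is a random probing rule $T$ of cost at most one with the following property. If $\mathbb E_Ph=0$, $|h|\le1/2$ and $dQ=(1+h)\,dP$, then the laws of the transcript satisfy*
$$\mathrm{KL}(P_{\rm tr}\,\|\,Q_{\rm tr})\le N\,\mathbb E\|E_Th\|^2 .$$

*Proof.* We may assume that only $X^1,\dots,X^N$ are used. Let $\omega$ be the internal randomness, which we include in the transcript. Let $S_i$ be the set of configurations eventually run on instance $i$.

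For fixed sets $A_1,\dots,A_N$, the event $\{S_i=A_i\text{ for all }i\}$ is determined by $\omega$ and the entries $X^i_{A_i}$. Integrating $\prod_i(1+h(X^i))$ over the other entries shows that the likelihood ratio of the transcript is $\prod_i(1+h_{S_i}(X^i))$. Since $-\ln(1+y)\le-y+y^2$ for $y\ge-1/2$,
$$\mathrm{KL}(P_{\rm tr}\,\|\,Q_{\rm tr})\le\sum_{i=1}^N\mathbb E_P\big[-h_{S_i}(X^i)+h_{S_i}(X^i)^2\big].$$

Once $\omega$ and all $X^j$ with $j\ne i$ are fixed, the runs on instance $i$ follow a probing rule $T_i$, and $h_{S_i}=E_{T_i}h$. So the linear term has mean zero, and the quadratic term has mean $\mathbb E\|E_{T_i}h\|^2$. Let $T=T_i$, where $i$ is uniform and $\omega$ and the other instances are simulated. Its cost is $\frac1N\sum_i\mathbb E|S_i|\le1$. ∎

**Lemma 3.** *Let a procedure make at most $N$ runs, and let $\mathcal E$ be an event of its transcript with $P(\mathcal E)\ge1/2$. Let $g_i:[0,1]^m\to[-1,1]$ and $\gamma_i>0$. Suppose that $Q(\mathcal E)\le\delta$ for every bounded $Q$ such that $\mathbb E_Qg_i>\mathbb E_Pg_i+\gamma_i$ for some $i$. Put $M=4N/\ln(1/\delta)$. Then for every $r>0$ there is a predictor of cost at most $r$ with*
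$$\mathbb E(\hat g_i-g_i)^2\le\max\{8\gamma_i,\ 4\gamma_i^2M/r\}\quad\text{for all }i.$$

*Proof.* Apply a Poisson$(r)$ number of independent copies $T_1,T_2,\dots$ of the rule in Lemma 2 to the same instance. Together they form a probing rule $\mathbf T$ of cost at most $r$. Predict $\hat g_i=E_{\mathbf T}g_i$.

Fix $i$ and drop it from the notation. Regard the residual $R=g-E_{\mathbf T}g$ as a random element of $L^2(P)$. In the rest of the proof, $\mathbb E$ averages over the random rules only. Put $\phi=\mathbb ER$, and let $\mu=\mathbb E\|R\|^2$ be the error to be bounded. Then $\phi$ has mean zero under $P$, $|\phi|\le2$, and
$$\langle\phi,g\rangle=\mathbb E\langle R,g\rangle=\mu .$$

Let $a=\mathbb E\|E_T\phi\|^2$ and $Z=\sum_jE_{T_j}\phi$. The mean and variance formulas for a compound Poisson sum give
$$\langle\phi,\mathbb EZ\rangle=ra,\qquad\mathbb E\|Z-\mathbb EZ\|^2=ra .$$
The function $Z$ depends only on what $\mathbf T$ observes, so $\langle R,Z\rangle=0$. Therefore
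$$ra=\mathbb E\langle R,\mathbb EZ-Z\rangle\le\sqrt{\mu\cdot ra},$$
and so $a\le\mu/r$.

Suppose that $\mu>8\gamma$, and take $h=2\gamma\phi/\mu$. Then $|h|\le1/2$, and $dQ=(1+h)\,dP$ raises the mean of $g$ by $2\gamma$. Hence $Q(\mathcal E)\le\delta$. Data processing and Lemma 2 give
$$\tfrac14\ln\tfrac1\delta\le\tfrac12\ln\tfrac1\delta-\ln2\le\mathrm{KL}(P_{\rm tr}\,\|\,Q_{\rm tr})\le N\,\frac{4\gamma^2}{\mu^2}\cdot\frac\mu r .$$
Thus $\mu\le4\gamma^2M/r$. ∎

For the upper bounds, call $G$ *simple* if it has $n\le m$ targets, each with values in $[0,1]$ and depending on at most two entries of $X$. Validity for estimating $\mathbb EG$ is defined as in Definition 2. Lemma 4 is multilevel Monte Carlo (Heinrich 1998; Giles 2008), with a check that protects against bad predictors.

**Lemma 4.** *Let $G$ be simple, $J=\lceil\log_22n\rceil$, $\bar\Lambda\ge n\epsilon$ and $\alpha_j=2^{-j}\bar\Lambda$. Any $[0,1]^n$-valued predictors $\pi_0,\dots,\pi_{J-1}$, with $\pi_0$ constant, yield an $(\epsilon,1/8)$-valid estimator of $\mathbb EG$. If under $P$ each $\pi_j$ has cost at most $2^j$ and error at most $\alpha_j$, the estimator stops within $C\ln^3(2m)\,\bar\Lambda/\epsilon^2$ runs with probability at least $3/4$.*

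*Proof.* Let $\pi_J$ evaluate $G$ exactly, at cost at most $2^J$. Note that $\alpha_j\ge\epsilon/4$ for $j\le J$. Put $\lambda=C_0\ln(2m)$, where $C_0$ is a large constant.

For $j=1,\dots,J$, compute the difference $D^j$ between the outputs of $\pi_j$ and $\pi_{j-1}$ on $K_j=\lceil J\lambda\alpha_j/\epsilon^2\rceil$ fresh instances. Check that the sample mean of $(D_i^j)^2$ is at most $12\alpha_j$ for all $i,j$. If so, return $\pi_0$ plus the sum of the sample means of the $D^j$. If not, return the mean of $G$ on $\lceil\lambda/\epsilon^2\rceil$ fresh instances.

Consider any bounded scenario. If $\mathbb E(D_i^j)^2>24\alpha_j$ for some $i,j$, then by Chernoff's bound the check passes with probability at most $e^{-3K_j\alpha_j}\le e^{-c\lambda}$. Otherwise each coordinate of the multilevel estimate is unbiased and has variance at most $24\epsilon^2/\lambda$. Its error is a sum of independent terms bounded by $8\epsilon/\lambda$. Bernstein's inequality for this estimate and Hoeffding's inequality for the fallback give validity.

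Under $P$ we have $\mathbb E(D_i^j)^2\le2\alpha_j+2\alpha_{j-1}=6\alpha_j$. So the check fails with probability at most $nJe^{-c\lambda}\le1/8$. The expected cost of the levels is at most $\sum_j2^{j+1}K_j=O(J^2\lambda\bar\Lambda/\epsilon^2)$. Markov's inequality finishes the proof. ∎

Lemma 5 records the median trick and successive elimination (Even-Dar, Mannor, and Mansour 2006) in the form needed here.

**Lemma 5.** *(a) Suppose an $(\epsilon,1/8)$-valid estimator stops within $N$ runs with probability at least $3/4$ under $P$. Without knowing $N$, one obtains an $(\epsilon,\delta)$-valid estimator that stops within $CN\ln(1/\delta)$ runs with probability at least $1-\delta$.*

*(b) There is a $\delta$-valid selection procedure whose phase $p$ calls an $(\epsilon_p,\delta/(4p^2))$-valid estimator for a simple family $G_p$ of $n_p$ targets, where $\epsilon_p=2^{-p-3}$. If all estimates are accurate, there are at most $L$ phases, and*
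$$\Lambda(G_p)\le256\epsilon_p^2\Lambda(Y),\qquad\Gamma(G_p)\le16\epsilon_p\Gamma(Y),\qquad\sum_pn_p/\epsilon_p\le64H .$$

*Proof.* (a) Run $q=\lceil32\ln(1/\delta)\rceil$ independent copies in rotation until half have stopped, and return their coordinatewise median. By Hoeffding's inequality, fewer than $q/4$ copies are wrong with probability at least $1-\delta$. Likewise, at least half stop within $N$ runs with probability at least $1-\delta$.

(b) Start with $\Theta_1=\Theta$. In phase $p$, let $a$ be the first member of $\Theta_p$, and estimate the means of $g_\theta=(1+X_\theta-X_a)/2$ for $\theta\in\Theta_p$. Keep the configurations whose estimates are within $2\epsilon_p$ of the smallest. Stop when one remains.

Accurate estimates never discard an optimal configuration, which proves validity. They also ensure that $\Delta_\theta\le2^{1-p}=16\epsilon_p$ on $\Theta_p$. This bounds the number of phases. Together with $n_p\le2(n_p-1)$, it gives the third inequality by a geometric sum. With $Y_{\theta^\star}=0$, we have
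$$g_\theta=\tfrac12+\tfrac12(\Delta_\theta Y_\theta-\Delta_aY_a).$$
The absolute values of the two coefficients sum to at most $16\epsilon_p$. The first two inequalities now follow from Definition 4 and Lemma 1(c). ∎

**Theorem 3.** *For every bounded scenario $P$,*
$$c\Big(\frac{\Lambda(X)}{\epsilon^2}+\frac m\epsilon\Big)\ln\frac1\delta\ \le\ N_{\rm est}(P,\epsilon,\delta)\ \le\ C\ln^3(2m)\Big(\frac{\Lambda(X)}{\epsilon^2}+\frac m\epsilon\Big)\ln\frac1\delta .$$
*If the best configuration is unique, then also*
$$c\,u(\theta^\star)\big(\Lambda(Y)+H\big)\ln\frac1\delta\ \le\ N_{\rm sel}(P,\delta)\ \le\ C\ln^3(2m)\big(L\,\Lambda(Y)+H\big)\ln\frac L\delta .$$

*Proof.* **Upper bounds.** For simple $G$, take $\bar\Lambda=\Lambda(G)+n\epsilon$ and $\pi_0=\mathbb E_PG$. Definition 4 with $r=2^j-1$ supplies the other predictors for Lemma 4, after clipping to $[0,1]^n$. Lemma 5(a) then gives the bound for estimation, and Lemma 5(b) gives the bound for selection. The probability that some phase is inaccurate or too long is at most $\sum_p\delta/(2p^2)<\delta$.

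**Lower bounds.** Take a valid procedure that stops within $N$ runs with probability at least $1-\delta$, and cut it off after $N$ runs. Let $\mathcal E$ be the event that it has returned an answer that is correct for $P$. Then $P(\mathcal E)\ge1/2$. Put $M=4N/\ln(1/\delta)$. Let $N_\theta$ count the runs of $\theta$, and put $\bar N_\theta=\mathbb E[N_\theta\mid\mathcal E]$, so that $\sum_\theta\bar N_\theta\le N$.

Let $Q$ be obtained from $P$ by overwriting $X_\theta$ with a constant, independently with probability $p$. Under the natural coupling, the two executions agree unless an overwritten entry is read. By Jensen's inequality,
$$Q(\mathcal E)\ge\mathbb E_P[\mathbf 1_{\mathcal E}(1-p)^{N_\theta}]\ge\tfrac12(1-p)^{\bar N_\theta}.$$
Thus $Q(\mathcal E)\le\delta$ implies
$$\bar N_\theta\ln\frac1{1-p}\ge\frac14\ln\frac1\delta.\tag{6}$$

For estimation, take $p=6\epsilon$ and overwrite with whichever of $0$ and $1$ is farther from $u(\theta)$. The mean moves by at least $3\epsilon$, so (6) applies. Summing over $\theta$ gives $M\ge m/(12\epsilon)$.

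Next apply Lemma 3 with $g_\theta=X_\theta$ and $\gamma_\theta=2\epsilon$. Since $e(r)=0$ for $r\ge m$,
$$\sup_r r\,e(r)\le\max\{16\epsilon m,\ 16\epsilon^2M\}\le192\epsilon^2M .$$
Together with (2), this proves the lower bound for estimation.

For selection, write $u^\star=u(\theta^\star)$ and assume $u^\star>0$. Overwriting $X_\theta$ with $0$ makes $\theta$ better than $\theta^\star$ whenever $1-p<u^\star/u(\theta)$. Since $\ln(u(\theta)/u^\star)\le\Delta_\theta/u^\star$, inequality (6) gives $M\ge u^\star H$.

Now apply Lemma 3 with $g_\theta=X_{\theta^\star}-X_\theta$ and $\gamma_\theta=\Delta_\theta$. At cost $r$, it predicts $Y_\theta$ with error at most $\max\{8/\Delta_\theta,\ 4M/r\}$. The first term is the larger one only when $\Delta_\theta<2r/M$. This holds for at most $2rH/M\le2r/u^\star$ configurations, and for each of them we compute $Y_\theta$ exactly with two runs.

The resulting predictor has cost at most $5r/u^\star$ and error at most $4M/r$. By (2), $\Lambda(Y)\le120M/u^\star$. Hence $u^\star(\Lambda(Y)+H)\le121M$. ∎

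The procedures above use $P$ to choose their predictors. At high confidence this knowledge is unnecessary.

**Corollary 1.** *There are valid procedures, not depending on $P$, that meet the upper bounds of Theorem 3 on every fixed bounded scenario, and for every fixed $\epsilon$, with probability tending to one as $\delta\to0$.*

*Proof.* A deterministic predictor is described by finitely many Borel maps, one for each sequence of distinct configurations. Each map sends the observed values to the next action or to the output. It can be approximated in $P$-probability by a map that reads finitely many binary digits and has rational outputs.

For each $n$, enumerate the finite rational mixtures of such $[0,1]^n$-valued predictors, starting with a constant. Costs and errors are bounded. So for every $P$, this list approximates the cost and error of every $[0,1]^n$-valued predictor arbitrarily well.

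Run all configurations on $k=\lceil\ln(1/\delta)\rceil$ pilot instances, which is within the claimed bounds. For any simple $G$, the pilot determines the empirical cost and error of the first $k$ predictors. By Hoeffding's inequality, all of these are within $k^{-1/3}$ of their true values with probability tending to one.

Let $\pi_0$ have the smallest empirical error among the constant predictors in this initial segment. For $1\le j<J$, let $\pi_j$ have the smallest empirical error among those of empirical cost at most $2^j-\frac12$. With $\hat e_j$ the empirical error of $\pi_j$, put
$$\bar\Lambda=n\epsilon+\max_{j<J}2^j(\hat e_j+k^{-1/3}).$$
With probability tending to one, the hypotheses of Lemma 4 hold and $\bar\Lambda\le\Lambda(G)+2n\epsilon$. Only finitely many families $G_p$ can occur in the first $L$ phases, so this holds for all of them together. Validity holds whatever the pilot is. ∎

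### 4.3 On Learning the Dependence Efficiently

Corollary 1 is asymptotic. We now attain the covariance bound at every confidence level, by learning to complete the matrix of results. Lemma 6 builds on matrix exponentiated gradient updates (Tsuda, Rätsch, and Warmuth 2005; Hazan, Kale, and Shalev-Shwartz 2012). Its entries are sampled adaptively, and it needs no incoherence assumption. Write $\operatorname{ms}(\cdot)$ for the mean square of the entries of a matrix or row.

**Lemma 6.** *Given $s>0$, an algorithm reads $q$ entries of $F\in[-1,1]^{n\times K}$ and returns $\hat F\in[-1,1]^{n\times K}$ with the following property. For every $F^\circ$ of nuclear norm at most $s\sqrt{nK}$,*
$$\mathbb E\operatorname{ms}(\hat F-F)\le4\operatorname{ms}(F-F^\circ)+\frac{12\,(s^2(n+K)+n)\ln(n+K)}{q}.$$

*Proof.* Put $\tau=2s\sqrt{nK}$ and $\bar w=\tau/n+\tau/K+2$. Index $\mathbb R^{n+K}$ by the disjoint union of the rows $i$ and the columns $j$. Starting from $\Psi=0$, repeat the following $q$ times.

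1. Set $\Omega=\tau e^\Psi/\operatorname{tr}e^\Psi$. The current prediction $\tilde F_{ij}$ is $\Omega_{ij}$ clipped to $[-1,1]$.
2. Set $w_{ij}=\Omega_{ii}+\Omega_{jj}+b$, with $b\ge2$ chosen so that the $w_{ij}$ have average $\bar w$.
3. Read one entry $(i,j)$, drawn with probability $w_{ij}/(nK\bar w)$.
4. Put $\ell=F_{ij}-\tilde F_{ij}$ and $\eta=\ell/w_{ij}\in[-1,1]$. Add $\eta(e_ie_j^\top+e_je_i^\top)$ to $\Psi$.

Return the average of the $q$ predictions.

The singular value decomposition gives a positive semidefinite matrix with off-diagonal block $F^\circ$ and trace $2\|F^\circ\|_*\le\tau$. Add a multiple of $I$ to obtain $\Omega^\circ$ with trace $\tau$. The potential
$$\Phi=\tau\ln\operatorname{tr}e^\Psi-\operatorname{tr}(\Omega^\circ\Psi)$$
is nonnegative and starts at $\tau\ln(n+K)$.

Let $R=F-F^\circ$. We use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$, and $e^x\le1+x+x^2$ on $[-1,1]$. They show that one step changes $\Phi$ by at most
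$$2\eta(\Omega_{ij}-F^\circ_{ij})+\eta^2w_{ij}\le\frac{2\ell R_{ij}-\ell^2}{w_{ij}}\le\frac{2R_{ij}^2-\ell^2/2}{w_{ij}} .$$
The first inequality uses $\ell(\Omega_{ij}-\tilde F_{ij})\le0$, which follows from clipping.

The conditional expected change is thus at most $(2\operatorname{ms}R-\frac12\operatorname{ms}(\tilde F-F))/\bar w$. Summing over the steps and using convexity gives
$$\mathbb E\operatorname{ms}(\hat F-F)\le4\operatorname{ms}R+2\bar w\tau\ln(n+K)/q .$$
Finally, $\bar w\tau=4s^2(n+K)+4s\sqrt{nK}\le6s^2(n+K)+2n$. ∎

Below, $\tilde O$ hides fixed powers of $\ln(2m/\epsilon)$ for estimation, and of $L+\ln m$ for selection.

**Theorem 4.** *There are valid polynomial-time procedures, not depending on $P$, with the following guarantees. On every bounded scenario, with probability at least $1-\delta$, selection stops within*
$$\tilde O\big(\Gamma(Y)^2+m\,\Gamma(Y)+H\big)\ln\tfrac1\delta$$
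*runs. For every decomposition $X=X'+X''$ with $|X''_\theta|\le1$ and $\mathbb E(X''_\theta)^2\le\rho^2$ for all $\theta$, with probability at least $1-\delta$, estimation stops within*
$$\tilde O\Big(\frac{\Gamma(X')^2+m\rho^2}{\epsilon^2}+\frac{m(1+\Gamma(X'))}\epsilon\Big)\ln\tfrac1\delta$$
*runs.*

*Proof.* We construct an $(\epsilon,1/8)$-valid estimator for any simple $G=G'+G''$. With probability at least $3/4$ it makes $\tilde O(n\kappa^\star)$ runs, where
$$\kappa^\star=\frac{\Gamma^2}{n\epsilon^2}+\frac{\rho^2}{\epsilon^2}+\frac{1+\Gamma}\epsilon,\qquad\Gamma=\Gamma(G').$$
Both claims then follow from Lemma 5, with $G''=0$ for selection.

**The estimator.** Let $\lambda=\lceil C_0\ln(2m/\epsilon)\rceil$, where $C_0$ is a large constant. Make attempts with $\kappa=1/\epsilon,\,2/\epsilon,\,4/\epsilon,\dots$ until one succeeds. An attempt uses
$$k=\lceil\lambda^5\kappa\rceil,\qquad s=\lambda\epsilon\min\{\sqrt{n\kappa},\kappa\},\qquad K_l=2^{J-l}k,\qquad\alpha_l=\epsilon^2K_l/\lambda^4,$$
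where $J\ge0$ is the least integer for which $K_0\ge\lambda/\epsilon^2$. It proceeds as follows.

1. Let $\bar G$ be the mean of $G$ on $k$ fresh instances. Take a set $I_0$ of $K_0$ further instances. Define, without reading it, the matrix $F_{ij}=g_i(X^j)-\bar G_i$ for $j\in I_0$.
2. For $l=0,\dots,J-1$, declare all rows open and make $\lambda$ passes.
   - Each pass applies Lemma 6 to the open rows and the columns $I_l$, with $q=\lceil\lambda^2(s^2(n+K_l)+n)/\alpha_l\rceil$.
   - It then tests each open row on $\lceil\lambda/\alpha_l\rceil$ independent uniform columns of $I_l$. If the mean squared test error is at most $\alpha_l/2$, the row is closed and its prediction is stored in $\hat F^l$.
   - If a row is still open after the last pass, the attempt fails. Otherwise, let $I_{l+1}$ be a uniformly random half of $I_l$.
3. Read all entries in the columns $I_J$. With $\operatorname{av}_l$ denoting the average over the columns $I_l$, return
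$$\bar G+\operatorname{av}_JF+\sum_{l<J}(\operatorname{av}_l-\operatorname{av}_{l+1})\hat F^l .$$

We have $J\le\lambda$. An attempt with $\kappa\ge\epsilon^{-2}$ has $J=0$ and succeeds, so there are at most $\lambda$ attempts. The computation consists of polynomially many matrix operations.

**Validity.** The error of the output equals
$$(\bar G+\operatorname{av}_0F-\mathbb EG)+\sum_{l<J}(\operatorname{av}_{l+1}-\operatorname{av}_l)(F-\hat F^l).$$
By Hoeffding's inequality, each coordinate of the first term is at most $\epsilon/2$ in absolute value, except with probability $2e^{-\lambda/2}$. By Chernoff's bound, a row with mean squared error above $\alpha_l$ passes a test with probability at most $e^{-\lambda/32}$.

Now condition on the data, $I_l$ and $\hat F^l$, and consider a row with mean squared error at most $\alpha_l$. Bernstein's inequality also holds for sampling without replacement (Hoeffding 1963, Theorem 4). Except with probability $2e^{-\lambda}$, it bounds the $l$-th term in that row by
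$$C\big(\sqrt{\alpha_l\lambda/K_l}+\lambda/K_l\big)\le\epsilon/(2\lambda).$$
A union bound over $O(n\lambda^3)$ events proves validity.

**Success.** Consider the first attempt with $\kappa\ge\kappa^\star$. Then $s\ge\lambda\Gamma$ and $\alpha_l\ge\lambda(\rho^2+\epsilon)$. Write $G'-\mathbb EG'=UV$ as in Lemma 1(c). Column $j$ of $F$ is
$$U(V^j-\bar V)+(G''^j-\bar G''),$$
where bars denote means over the $k$ instances of step 1. Let $F^\circ$ consist of the first summands.

The sets $I_l$ are chosen independently of the data, so each is an i.i.d. sample. Also $\mathbb E\|V^j-\bar V\|^2\le2\Gamma^2$. By Markov's inequality, except with probability $2/\lambda$, the mean of $\|V^j-\bar V\|^2$ over $I_l$ is at most $s^2$ for all $l<J$. Then any $n'$ rows of $F^\circ$, restricted to $I_l$, have nuclear norm at most $s\sqrt{n'K_l}$.

By Chernoff's bound, except with probability $n(J+1)e^{-\lambda}$, each $(G_i'')^2$ has mean at most $2(\rho^2+\epsilon)$ on each of these samples, including the one in step 1. Then every row of $F-F^\circ$ has mean square at most $8\alpha_l/\lambda$ on $I_l$.

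On these events, Lemma 6 bounds the expected mean squared error of each pass by $44\alpha_l/\lambda$. By Markov's inequality, the expected fraction of open rows that remain open is at most $88/\lambda\le1/2$. So a level fails with probability at most $n2^{-\lambda}$, and the attempt succeeds with probability at least $3/4$.

**Cost.** Since $K_l\ge\kappa\ge1/\epsilon$, each of $s^2K_l/\alpha_l$, $s^2n/\alpha_l$ and $n/\alpha_l$ is at most $\lambda^6n\kappa$. An attempt therefore makes $\tilde O(n\kappa)$ runs. The attempts up to the first one with $\kappa\ge\kappa^\star$ make $\tilde O(n\kappa^\star)$ runs in total. ∎

The last result shows that the term $m\Gamma(Y)$ cannot be removed, and that Corollary 1 cannot hold uniformly in $P$.

**Theorem 5.** *Let $K\ge64$ be an even square. There is a family of bounded scenarios with*
$$u(\theta^\star)\ge\tfrac14,\qquad\Lambda(Y)\le8K,\qquad\Gamma(Y)\le2K,\qquad H\le4m\sqrt K,$$
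*such that every $\delta$-valid selection procedure makes more than $cmK$ runs, with probability above $1/4$, on some member of the family.*

*Proof.* An instance has a uniform type $j\in\{1,\dots,K\}$. Put $\Delta=1/(4\sqrt K)$. Let $X_{\theta^\star}=\frac12-\Delta+\zeta_j$, where the $\zeta_j\in[-\frac14,\frac14]$ are distinct and sum to zero. For $\theta\ne\theta^\star$, let $X_\theta=\frac12+\sigma_{\theta j}/4$, where each row $\sigma_\theta\in\{\pm1\}^K$ sums to zero.

All gaps equal $\Delta$. Moreover $\operatorname{Var}Y_\theta\le4K$, and $\operatorname{Cov}Y$ has rank at most $K$. One run of $\theta^\star$ determines $X$. These facts and (4) give the stated bounds.

Draw the rows independently and uniformly, and reveal the types for free. Suppose the procedure stops within $cmK$ runs with probability at least $3/4$ on every member. Among its first $cmK$ runs, some row $\theta$ receives at most $2cK$ in expectation. So with probability at least $\frac34-\delta-\frac18\ge\frac12$, the procedure returns $\theta^\star$ after reading at most $16cK$ signs of that row.

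Now draw row $\theta$ uniformly among the sign vectors with sum $-2\sqrt K$. This makes $\theta$ better than $\theta^\star$. In both experiments, the successive new signs of the row are draws without replacement. During the first $K/4$ draws, the conditional probability of $+1$ lies in $[\frac13,\frac23]$ in the first experiment. It differs by at most $4/(3\sqrt K)$ in the second.

The first $16cK$ draws therefore have KL divergence $O(c)$. For small $c$, Pinsker's inequality shows that the procedure returns $\theta^\star$ with probability at least $1/4$ in the second experiment. This contradicts validity. ∎

### 4.4 Discussion

Three consequences follow. First, Theorem 3 extends the classical theory. For independent utilities with variances bounded below, $\Lambda(Y)$ is of order $\max_i i/\Delta_{(i)}^2$, where $\Delta_{(i)}$ is the $i$-th smallest positive gap. This is the complexity of Audibert, Bubeck, and Munos (2010).

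Second, the pairwise bound (1) can be far from optimal. Let $X_{\theta^\star}=\frac12$, and index the other $2^d$ configurations by $b\in\{\pm1\}^d$, with $d\ge2$. Put $X_b=\frac12+\frac1m+\langle b,\xi\rangle/(4d)$, where $\xi$ is uniform on $\{\pm1\}^d$. Then (1) is of order $m^3/\ln m$. By (4), $\Gamma(Y)\le m/4$, so Theorem 4 needs only $\tilde O(m^2)$ runs at constant confidence, without being told the structure.

Third, the two variance components of Liu et al. (2020) behave differently when many configurations are evaluated. In Theorem 4, take $X'_\theta=\mathbb E[f_\theta(z,v)\mid z]$, so that $\rho^2$ is the largest expected within-instance variance. In the $\epsilon^{-2}$ term, this variance is paid for once per configuration. The across-instance variance is paid for jointly, through $\Gamma(X')^2$. The estimator uses only $\tilde O(\epsilon^{-2})\ln(1/\delta)$ training instances.

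The results have limits. The selection bounds in Theorem 3 match only when $u(\theta^\star)$ is bounded away from zero, and the logarithmic factors have not been optimized. The model counts runs rather than running time, and fixes the set of configurations in advance. It also treats an instance and its seed as one unit, so the lower bounds do not cover rerunning a problem instance with new seeds.

## 5 Conclusion

Up to logarithmic factors, the number of runs needed to evaluate or race dependent configurations is determined by how well their results on a single instance can be predicted. Linear dependence has an explicit complexity, which can be attained efficiently at an unavoidable learning cost. Natural next steps are to allow capped runs with unequal costs, and to test these allocations inside practical configurators.
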